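# The microscopic limits of invariant chiral random matrices at non-zero temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quenched chiral random matrix model with off-diagonal block $UA+B$, where $U$ is Haar distributed on $U(n)$ and $A,B$ are complex $n\times n$ matrices. Our one standing assumption is that an explicit positive matrix built from $A$ and $B$ has norm negligible compared with its trace. We then find all microscopic limits, meaning joint limits in law of the rescaled small eigenvalues and the sum of all inverse squares. The limit of the chiral Gaussian Unitary Ensemble occurs if and only if an explicit number $\kappa$ tends to infinity. Every other non-zero limit belongs to one of two explicit families indexed by entire functions. For a left-invariant ensemble with a convergent singular value distribution and a scalar temperature term, this gives universality at every temperature strictly between two critical values. Under fourth moment conditions, both critical windows carry the hard edge Pearcey process.

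## 1. Introduction

The average spectral density of a random matrix depends on the details of the ensemble, while its fluctuations on the scale of a level spacing usually do not. For the QCD Dirac operator, the relevant fluctuations are those of the eigenvalues nearest to zero. In the chiral Gaussian Unitary Ensemble (chGUE) they form the Bessel process [1, 2], whose density in units set by the chiral condensate is
$$\rho_S(u)=\frac u2\left[J_0^2(u)+J_1^2(u)\right].\tag{1}$$

The universality of (1) was first tested in two ways. One replaces the Gaussian weight by another invariant weight [3, 4]. The other adds a deterministic matrix, which breaks the invariance. Jackson, Şener and Verbaarschot [5] showed that (1) holds for $W+t$ below the critical temperature, where $W$ is Gaussian and $t$ is the lowest Matsubara frequency. Their result was extended to all correlation functions, general sources, flavors and topology [6, 7]. At the critical temperature the Gaussian model gives the hard edge Pearcey process [8, 9]. Matrices with independent non-Gaussian entries, which form a different class from ours, are treated in [10, 11].

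The combination of the two deformations was noted as untreated in [12]. The closest earlier result is that of Che and Lopatto [13]. They obtained the law of the least singular value of a sum of two bi-invariant matrices, with a polynomial rate. They assume bounded norms, rigidity and regularity of the summands, and a limiting density that is positive at zero.

Here we consider $UA+B$, with $U$ Haar unitary and $A,B$ complex and square. Everything is governed by the polynomial $\det((1-b)A^*A+bB^*B)$ near its maximum on $[0,1]$. We assume only condition (4) below, and convergence always includes the sum of the inverse squares of the eigenvalues. The results are as follows.

- The chGUE limit occurs exactly when the maximum is far from both endpoints compared with its width. The condensate is then explicit, and all correlation functions converge weakly (Theorems 1 and 3).
- Otherwise, along subsequences, the rescaled polynomial converges to an entire function on a half-line or a bounded interval. This function and its interval determine the microscopic limit by an explicit formula (Theorem 2).

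The classification includes critical points with exponents other than the mean field one. It also includes a family in which two critical temperatures lie in the same window.

We recover the small eigenvalues from fixed-size corners of the inverse matrix. This idea comes from Olshanski and Vershik and later work [14], and from Tao and Vu [10]. To compute the corners we combine a change of measure on the Grassmannian with a duality formula of Fyodorov and Khoruzhenko [15]. The calculation is similar in spirit to the partial Schur decompositions used for non-Hermitian eigenvalues in [15, 16].

Section 2 defines the model, and section 3 uses its symmetries to reduce the problem. Section 4 gives an exact formula at finite $n$, whose large-$n$ behavior is found in section 5. The microscopic limits are derived in sections 6 and 7 and applied in section 8. Section 9 contains concluding remarks. Notation and standard facts are in Appendix A, and a local limit theorem is proved in Appendix B.

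## 2. Definition of the model

We study
$$\begin{pmatrix}0&M\\ M^*&0\end{pmatrix},\qquad M=UA+B .$$
The matrices $A,B$ are deterministic, depend on $n$, and have no common null vector. The eigenvalues are $\pm s_j$, where $s_1\le s_2\le\cdots$ are the singular values of $M$. If the law of a random matrix $W$ is invariant under left multiplication by unitaries, then $W+B$ is a mixture of such models.

Put
$$H(b)=(1-b)A^*A+bB^*B,\qquad \phi(b)=\det H(b).$$
The function $\log\phi$ is strictly concave on $(0,1)$ unless $A^*A=B^*B$. Let $b_0$ maximize $\phi$ on $[0,1]$, with $b_0=0$ in the exceptional case, and let $a_0=1-b_0$. Define
$$H=H(b_0),\qquad D=H^{-1/2}(B^*B-A^*A)H^{-1/2},\qquad h=\tfrac1n\operatorname{Tr}H^{-1},\tag{2}$$
$$\sigma=\max\{1,\ (\operatorname{Tr}D^2)^{1/2},\ |\operatorname{Tr}D|\},\qquad \kappa=a_0b_0\sigma.\tag{3}$$
We have $\operatorname{Tr}D=(\log\phi)'(b_0)$ and $\operatorname{Tr}D^2=-(\log\phi)''(b_0)$, so $1/\sigma$ is the width of the maximum. An interior maximum solves the gap equation $\operatorname{Tr}D=0$.

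Our standing assumption is
$$\|H^{-1}\|\,/\operatorname{Tr}H^{-1}\longrightarrow0.\tag{4}$$
It holds, for example, if the condition number of $H$ is $o(n)$. Some such assumption is needed: multiplying one column of both $A$ and $B$ by a tiny number creates an isolated small eigenvalue without changing $b_0$ or $\kappa$.

For a scale $\Xi=\Xi_n>0$, set
$$u_j=2n\Xi s_j,\qquad x_j=4/u_j^2,\qquad x_0=\sum_{j\ge1}x_j,$$
with $x_j=0$ for $j>n$. The *microscopic spectrum* is the point $\omega_n(\Xi)=(x_0;x_1,x_2,\dots)$ of
$$\Omega=\Big\{x_1\ge x_2\ge\dots\ge0,\quad \sum_{j\ge1}x_j\le x_0<\infty\Big\},$$
with the product topology. Convergence of $\omega_n$ always means convergence in law in $\Omega$. It implies joint convergence of any finite number of the $u_j$ in $(0,\infty]$.

Let $\mathcal B$ be the limit of $\omega_n(1)$ when $M$ has independent centered complex Gaussian entries of variance $1/n$. Its existence is recalled after Lemma 1. Under $\mathcal B$ the $u_j$ have density (1).

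## 3. Symmetries and reduction to corners

The matrices $UA+B$ and $U^*B+A$ have the same singular values. Exchanging $A$ and $B$ if necessary, **we assume $b_0\le1/2$** in sections 3–7.

In these sections we also write $A,B$ for $AH^{-1/2},BH^{-1/2}$, while $H$ and $M$ keep their meaning. Thus $M=M_0H^{1/2}$ with $M_0=UA+B$, and
$$A^*A=1-b_0D,\qquad B^*B=1+a_0D,\qquad H_b:=(1-b)A^*A+bB^*B=1+(b-b_0)D .$$
Positivity and the choice of $b_0$ give
$$D\ge-2,\qquad b_0D\le1,\qquad \operatorname{Tr}D\le0,\qquad b_0\operatorname{Tr}D=0,\qquad \|D\|\le\sigma\le4n.\tag{5}$$
Since $A^*A\le2$ and $\operatorname{Tr}A^*A\ge n$, at least $n/3$ eigenvalues of $A^*A$ are at least $1/2$.

We shall see in section 4 that $M$ is almost surely invertible. Let $E$ be an independent Haar $n\times k$ frame, and put
$$\Gamma_k=(n\Xi^2)^{-1}E^*(MM^*)^{-1}E .$$

**Lemma 1.** *Suppose that for every $k$ the matrix $\Gamma_k$ converges in law to some $\Gamma_k^\infty$. Then $\omega_n(\Xi)$ converges. Its limit is the unique law on $\Omega$ such that, for all $k$,*
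$$\Gamma_k^\infty\overset d=\Big(x_0-\sum_{j\ge1}x_j\Big)1+\sum_{j\ge1}x_j\,\xi_j\xi_j^*,\tag{6}$$
*where the $\xi_j$ are independent standard Gaussian vectors in $\mathbb C^k$, independent of the $x_j$.*

*Proof.* For $\theta>0$ let $\psi_\theta(\omega)=e^{\theta x_0}\prod_{j\ge1}(1+\theta x_j)e^{-\theta x_j}$. This is continuous on $\Omega$, because $x_j\le x_0/j$, and it satisfies $\psi_\theta\ge1+\theta x_0$. The sets $\{x_0\le L\}$ are compact and the $\psi_\theta$ separate points. By the Stone–Weierstrass theorem, finite products of the functions $1/\psi_\theta$ span a dense subspace of $C_0(\Omega)$.

The Laplace transform of the right side of (6) at $\operatorname{diag}(\theta_1,\dots,\theta_k)$ is $\mathbb E\prod_a\psi_{\theta_a}(\omega)^{-1}$. Write $E=\xi(\xi^*\xi)^{-1/2}$ with $\xi$ standard Gaussian, and $N=\xi^*\xi/n$. Then $N\to1$, and $N^{1/2}\Gamma_kN^{1/2}$ has the form (6) with $\omega=\omega_n$. Hence all the expectations $\mathbb E\prod_a\psi_{\theta_a}(\omega_n)^{-1}$ converge. Taking $k=1$ and $\theta\to0$ gives tightness. Convergence and uniqueness follow. Finally, (6) holds because both sides are invariant under unitary conjugation. ∎

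For Gaussian $M$ and $\Xi=1$, the Schur complement formula gives $\Gamma_k\overset d=(gg^*)^{-1}$, with $g$ a standard Gaussian $k\times k$ matrix. So $\mathcal B$ exists and is characterized by these corners.

## 4. Exact result at finite $n$

Fix $k$ and let $n\ge4k$. We use the following identity [15, Theorem 1], written there in the variables $b_j/(1-b_j)$; see also [17]. For square matrices $A',B'$ and a Haar unitary $U'$,
$$\mathbb E|\det(U'A'+B')|^{2k}=c\int_{[0,1]^k}\Delta(b)^2\prod_{j=1}^k\det\big((1-b_j)A'^*A'+b_jB'^*B'\big)\,db,\tag{7}$$
where $c>0$ depends only on $k$ and the size. In particular $\det M_0$ is not identically zero. It is real analytic on the connected group $U(n)$, so it is almost surely non-zero.

**Change of frame.** Let $X$ be a Haar $n\times k$ frame independent of $U$, and put $G=M_0X$. Reweight the law of $(U,X)$ by
$$|\det M_0|^{2k}\det(G^*G)^{-n}.\tag{8}$$
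By (A2), $U$ remains Haar, and the range of $G$ becomes uniform and independent of $U$. A uniform orthonormal basis $E$ of this range is therefore a Haar frame independent of $U$. Writing $G=ER$, we have $M^{-1}E=H^{-1/2}XR^{-1}$, so
$$E^*(MM^*)^{-1}E=R^{-*}\,X^*H^{-1}X\,R^{-1}.\tag{9}$$

Introduce $Z=UAX=G-BX$ and the $k\times k$ matrices
$$\Lambda=X^*DX,\qquad P=1-b_0\Lambda,\qquad Q=1+a_0\Lambda,$$
$$\alpha=E^*Z,\qquad \gamma=E^*BX,\qquad Y=\gamma^*\gamma-\Lambda .$$
Then $R=\alpha+\gamma$, $Z^*Z=P$ and $X^*B^*BX=Q$. Almost surely $P>0$, since $A$ has rank at least $k$.

**Integration over $Z$.** Fix $X$. Before reweighting, $Z$ is uniform on $\{Z^*Z=P\}$. By (A1), Lebesgue measure on $n\times k$ matrices can be written in two ways:
$$dZ=c\,(\det P')^{n-k}\,dP'\,\nu_{P'}(dZ)=c'\,|\det R|^{2(n-k)}\,dE\,d\alpha .$$
Here $P'=Z^*Z$ and $\nu_{P'}$ is the uniform law on its level set.

Since $Z=E\alpha-(1-EE^*)BX$, we have $\alpha^*\alpha=P'-Q+\gamma^*\gamma=:Y'$. Write $\alpha=VY'^{1/2}$ with $V\in U(k)$. At fixed $E$, (A1) gives $d\alpha=c\,\mathbf 1_{Y'>0}\,dP'\,dV$. Hence, for almost every $P'$,
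$$\nu_{P'}=c\,(\det P')^{k-n}|\det R|^{2(n-k)}\,\mathbf 1_{Y'>0}\,dE\,dV.\tag{10}$$

Both sides are weakly continuous in $P'>0$. On the left, $G$ has full rank almost surely, since it does when the range of $Z$ is orthogonal to that of $BX$. On the right, $\det Y'\ne0$ for almost every $E$, since $Y'=P'$ when the range of $E$ contains that of $BX$. In both cases we have used analyticity on a connected manifold of frames. Thus (10) holds at $P'=P$, where $Y'=Y$.

**Average of the determinant.** We now condition on $X$ and $Z$. This fixes the $k\times n$ matrix
$$T=Z^*M_0=X^*A^*A+Z^*B=G^*B-X^*D .$$
It has rank $k$ almost surely, because $TX=\alpha^*R$.

Let $K$ be an isometry onto $\ker T$. Let $\Pi$ and $\Pi_A$ be $(n-k)\times n$ matrices with orthonormal rows that annihilate $Z$ and $AX$, respectively. Then $\Pi U=U'\Pi_A$, where $U'$ is conditionally Haar on $U(n-k)$. Block triangularity gives
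$$|\det M_0|^2=\frac{\det TT^*}{\det P}\,|\det(U'A'+B')|^2,\qquad A'=\Pi_AAK,\quad B'=\Pi BK .\tag{11}$$

For $0<b<1$ put $S=X^*H_b-bG^*B$. Then $X^*A^*A=S+bT$, so $X^*A^*AK=SK=-Z^*BK$. Therefore
$$(1-b)A'^*A'+bB'^*B'=K^*(H_b-S^*P^{-1}S)K .$$

Define
$$C_1=TH_b^{-1}T^*,\qquad F=\alpha^*-bTH_b^{-1}B^*E,\qquad C_2=b-b^2E^*BH_b^{-1}B^*E .$$
We have $P-X^*H_bX=b(P-Q)$ and $P-Q=G^*G-G^*BX-X^*B^*G$. Together with $TX=\alpha^*R$, these give
$$TH_b^{-1}S^*=FR,\qquad P-SH_b^{-1}S^*=R^*C_2R .$$
We combine this with the identities
$$\det(TT^*)\det(K^*H_bK)=\det H_b\det C_1,$$
$$K(K^*H_bK)^{-1}K^*=H_b^{-1}-H_b^{-1}T^*C_1^{-1}TH_b^{-1}.$$
The result is
$$\det(TT^*)\det K^*(H_b-S^*P^{-1}S)K=\frac{|\det R|^2}{\det P}\,J(b),$$
where
$$J(b)=\det H_b\det C_1\det(C_2+F^*C_1^{-1}F)=\left|\det\begin{pmatrix}H_b&T^*&bB^*E\\ T&0&\alpha^*\\ bE^*B&\alpha&b\end{pmatrix}\right|.\tag{12}$$

By (7) and (11), the conditional mean of $|\det M_0|^{2k}$ is
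$$c\,|\det R|^{2k}(\det P)^{-2k}\int_{[0,1]^k}\Delta(b)^2\prod_jJ(b_j)\,db .$$
When this is combined with (8) and (10), all powers of $\det R$ cancel. We have proved the following.

**Proposition 2.** *Let $X,E$ be Haar frames and $V$ a Haar element of $U(k)$, all independent. On $\{Y>0\}$ put $\alpha=VY^{1/2}$, $R=\alpha+\gamma$ and $T=R^*E^*B-X^*D$. The corner of $(MM^*)^{-1}$ in an independent Haar frame has the law of the right side of (9) under the probability weight proportional to*
$$\mathbf 1_{Y>0}\,(\det P)^{-n-k}\int_{[0,1]^k}\Delta(b)^2\prod_{j=1}^kJ(b_j)\,db .$$

## 5. The large-$n$ limit of the weight

After passing to subsequences, there are two cases.

- **Case I:** $\kappa\to\infty$. Put $\ell_n=b_0$.
- **Case II:** $\kappa$ is bounded. Put $\ell_n=1/\sigma$.

Let $p_n=b_0/\ell_n$ and $\varepsilon_n=1/(\ell_n\sigma)$. We may assume that $(\ell_n,p_n,\varepsilon_n)\to(\ell,p,\varepsilon)$. In Case I, $p=1$ and $\varepsilon=0$. In Case II, $p<\infty$ and $\varepsilon=1$. In both cases $\ell_n\|B\|^2\le2$.

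Substitute $b=b_0+z/\sigma$. The range $I_n=[-b_0\sigma,a_0\sigma]$ of $z$ tends to an interval $I$. This is $\mathbb R$ in Case I, and has endpoints $-p$ and $1/\ell-p\le\infty$ in Case II.

The trace and Hilbert–Schmidt norm of $D/\sigma$ are bounded by one. Along a further subsequence they converge, and so do the ordered positive and negative eigenvalues. Let $\delta_j$ be the non-zero limits of these eigenvalues, and put
$$\tau=\lim\operatorname{Tr}D/\sigma\le0,\qquad v=\lim\operatorname{Tr}D^2/\sigma^2-\sum_j\delta_j^2\ge0 .$$
Expanding the logarithm of the factors with small eigenvalues gives, locally uniformly on $\mathbb C$,
$$\frac{\phi(b_0+z/\sigma)}{\phi(b_0)}=\det\Big(1+\frac{zD}\sigma\Big)\longrightarrow\Phi(z)=e^{\tau z-vz^2/2}\prod_j(1+\delta_jz)e^{-\delta_jz}.\tag{13}$$
The function $\Phi$ determines $\tau$, $v$ and the $\delta_j$. In Case I, (5) gives $\operatorname{Tr}D=0$, $\sigma^2=\operatorname{Tr}D^2$ and $\|D\|/\sigma\le\varepsilon_n$ for large $n$. There $\Phi(z)=e^{-z^2/2}$.

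Write $BX=E_0Q^{1/2}$ with $E_0$ a frame, and put $g=\sqrt n\,E^*E_0$. By (A3), $g$ is independent of $X$ and has density proportional to $\det(1-g^*g/n)^{n-2k}$ on $\|g\|^2<n$. Moreover
$$E=n^{-1/2}E_0g^*+E'(1-gg^*/n)^{1/2},$$
where $E'$ is a Haar frame orthogonal to $E_0$.

A tilde will denote multiplication by $\sqrt{n\ell_n}$ for $\alpha,\gamma,R$, and by $n\ell_n$ for $\Lambda,Y$. Put
$$\mathsf B=\sqrt{\ell_n}\,B^*E,\qquad \mathsf D=\frac{\sqrt n}\sigma DX,\qquad \Theta=\frac{X^*H^{-1}X}{h},\qquad q_n=p_n+\varepsilon_nz .$$
Then (9) becomes
$$\Gamma_k=\frac{h\ell_n}{\Xi^2}\,\tilde R^{-*}\Theta\tilde R^{-1}.\tag{14}$$

Multiply the second block row and column of (12) by $\sqrt n/\sigma$, and the third by $\ell_n^{-1/2}$. Up to a constant, $J$ becomes
$$\tilde J(z)=\left|\det\begin{pmatrix}H_b&\mathsf L\\ \mathsf L^*&\mathsf C\end{pmatrix}\right|,\qquad \mathsf L=(\varepsilon_n\mathsf B\tilde R-\mathsf D,\ \ q_n\mathsf B),\qquad \mathsf C=\begin{pmatrix}0&\varepsilon_n\tilde\alpha^*\\ \varepsilon_n\tilde\alpha&q_n\end{pmatrix}.$$
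The measure in Proposition 2 is thus proportional to $\mathcal W_n\,dg$ times the law of $(X,E',V)$, where
$$\mathcal W_n=\mathbf 1_{Y>0}\,\det(1-g^*g/n)^{n-2k}(\det P)^{-n-k}\int_{I_n^k}\Delta(z)^2\prod_j\tilde J(z_j)\,dz .$$

**Lemma 3.** *The region $\|g\|^2>n/2$ contributes $O(e^{-cn})$ to $\int\mathbb E\mathcal W_n\,dg$. Outside this region,*
$$\mathcal W_n\le C\,(1+|g|+|\tilde\Lambda|+|\mathsf D|)^C\exp\big[-\tfrac18(|g|^2+p_n|\tilde\Lambda|)\big].\tag{15}$$

*Proof.* Let $\hat H=\max(H_b,1/4)$ in the sense of functional calculus. Multiply the first block row and column in $\tilde J$ by $\hat H^{-1/2}$. The resulting matrix differs from a contraction by a matrix of rank at most $4k$. Hence
$$\tilde J\le\det\hat H\,(1+2\|\mathsf L\|+\|\mathsf C\|)^{4k}.$$

For $x\ge-1$ we have $\log\max(1+x,\frac14)\le x-\frac14\min(x^2,|x|)$. Therefore
$$\log\det\hat H\le\frac{z\operatorname{Tr}D}\sigma-\frac{\operatorname{Tr}D^2}{4\sigma^2}\min(z^2,|z|).$$
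The first term is non-positive on $I_n$. By (3), either $\operatorname{Tr}D^2=\sigma^2$, or $|\operatorname{Tr}D|=\sigma$, or $I_n\subset[-1,1]$. In each case $\det\hat H\le Ce^{-c|z|}$ on $I_n$.

Also $\|\mathsf B\|^2\le2$, $\|\tilde\gamma\|^2\le2\|g\|^2$ and $\tilde\alpha^*\tilde\alpha=\tilde\gamma^*\tilde\gamma-\tilde\Lambda$. It follows that
$$\tilde J(z)\le Ce^{-c|z|}(1+|g|+|\tilde\Lambda|+|\mathsf D|)^C.\tag{16}$$

Next let $y_i$ and $\lambda_i$ be the eigenvalues of $g^*g/n$ and $\Lambda$ in decreasing order. Put $P_i=1-b_0\lambda_i$ and $Q_i=1+a_0\lambda_i$. Since
$$Y=P-Q^{1/2}(1-g^*g/n)Q^{1/2},$$
the condition $Y>0$ means $QP^{-1}<(1-g^*g/n)^{-1}$. By monotonicity of eigenvalues, $(1-y_i)Q_i<P_i$. Using $a_0P_i+b_0Q_i=1$, we get
$$(1-y_i)/P_i\le1-a_0y_i .$$
If $\lambda_i>0$, then $b_0\lambda_i\le b_0Q_iy_i\le y_i$. If $\lambda_i\le0$, then $P_i=1+b_0|\lambda_i|$ with $b_0|\lambda_i|\le1$. In both cases
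$$(1-y_i)/P_i\le e^{-(y_i+b_0|\lambda_i|)/4}.$$
This proves (15) for all $g$, with an extra factor $(\det P)^{-3k}$.

If $\|g\|^2\le n/2$, then $P\ge1/2$ and the extra factor is bounded. In the remaining region the exponential is at most $e^{-n/16}$, and the polynomial factor and the volume are at most $n^C$. Finally, $\mathbb E(\det P)^{-3k}\le C$ for large $n$. This follows from (A3), because $A^*A$ dominates one half of a projection of rank at least $n/3$. ∎

**Lemma 4.** *Fix $g$, and take any sequence of frames $X$ along which $\tilde\Lambda$ and $\mathsf D$ are bounded. Then $\tilde\gamma\to\sqrt\ell\,g$ and*
$$\det(1-g^*g/n)^{n-2k}(\det P)^{-n-k}=e^{-|g|^2+p\operatorname{Tr}\tilde\Lambda}+o(1).$$
*For $z$ in the interior of $I$, put $q=p+\varepsilon z$, $\beta=\ell q$ and $\Upsilon_n(z)=\mathsf D^*(1+zD/\sigma)^{-1}\mathsf D$. On $\{Y>0\}$, in probability over $(E',V)$,*
$$\tilde J(z)=\Phi(z)\det\Big[q(1-\beta)\Upsilon_n(z)+\varepsilon^2\big((1-\beta)\tilde Y+\beta\ell\,g^*g\big)\Big]+o(1).\tag{17}$$

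*Proof.* The first two claims follow from $\tilde\gamma=g(\ell_n+a_0\tilde\Lambda/n)^{1/2}$ and $P=1-p_n\tilde\Lambda/n$.

The eigenvalues of $H_b$ are affine in $z$, non-negative on $I_n$, and equal to one at $z=0$. Hence $\|H_b^{-1}\|$ is bounded at an interior point of $I$. Since $\|E-E'\|\to0$, (A4) gives
$$\mathsf D^*H_b^{-1}\mathsf B=o(1),\qquad \mathsf B^*H_b^{-1}\mathsf B=\frac{\ell_n}n\operatorname{Tr}(B^*BH_b^{-1})+o(1)=\ell+o(1).$$
To check the last equality when $\ell=0$, use $\operatorname{Tr}B^*B\le n$. In Case I, use $\operatorname{Tr}B^*B=n$ and $\|H_b-1\|\to0$. In Case II with $\ell>0$, use the boundedness of $\operatorname{Tr}D^2$.

The Schur complement of $H_b$ in $\tilde J$ is therefore
$$\begin{pmatrix}-\Upsilon_n-\varepsilon^2\ell\tilde R^*\tilde R&\varepsilon(\tilde\alpha-\beta\tilde R)^*\\ \varepsilon(\tilde\alpha-\beta\tilde R)&q(1-\beta)\end{pmatrix}+o(1).$$
Its lower right block is scalar. Now (17) follows from
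$$\beta(1-\beta)\tilde R^*\tilde R+(\tilde\alpha-\beta\tilde R)^*(\tilde\alpha-\beta\tilde R)=(1-\beta)\tilde\alpha^*\tilde\alpha+\beta\tilde\gamma^*\tilde\gamma.\qquad∎$$

By (16), the approximation (17) may be integrated over $z$.

It remains to average over $X$. Write $X=\xi(\xi^*\xi)^{-1/2}$ with $\xi$ standard Gaussian, and put $N=\xi^*\xi/n$ and $\Lambda_\xi=\xi^*D\xi/\sigma$. Then
$$\tilde\Lambda=\frac{N^{-1/2}\Lambda_\xi N^{-1/2}}{\varepsilon_n},\qquad \mathsf D=\frac{D\xi N^{-1/2}}\sigma,\qquad \Theta=\frac{N^{-1/2}\xi^*H^{-1}\xi N^{-1/2}}{\operatorname{Tr}H^{-1}}.\tag{18}$$
The matrix $N$ is independent of $X$. We may therefore include the indicator of $\{1/2\le N\le2\}$ in the weight, and we do so from now on.

## 6. The microscopic limit in the broken phase

Consider Case I. We condition on $\Lambda_\xi=\varepsilon_n\Lambda_0$. If $f_n$ is the density of $\Lambda_\xi$, then $\Lambda_0$ has density $\varepsilon_n^{k^2}f_n(\varepsilon_n\Lambda_0)$. We divide the weight by $\varepsilon_n^{k^2}$. Since $\varepsilon_n\ge1/(4n)$, the exceptional region of Lemma 3 remains exponentially small.

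By Lemma 5 of Appendix B, $f_n(\varepsilon_n\Lambda_0)$ tends to a positive constant independent of $\Lambda_0$. The same lemma and (15) bound the weighted density of $(g,\Lambda_0)$ by
$$C\exp[-c(|g|^2+|\Lambda_0|)].\tag{19}$$
This bound remains valid when a fixed power of $|\Theta|$ or $|\mathsf D|$ is inserted.

Each of the matrices $1/n$, $H^{-1}/\operatorname{Tr}H^{-1}$ and $D^2/\sigma^2$ is non-negative, has trace one, and has norm tending to zero. For such a matrix $\mathsf K$, we have $\xi^*\mathsf K\xi\to1$ in every $L^r$. Apply Lemma 5 to $|\xi^*\mathsf K\xi-1|^2$. It shows that, for almost every fixed $\Lambda_0$,
$$N\to1,\qquad \Theta\to1,\qquad \Upsilon_n(z)\to1$$
in conditional probability. Thus $\tilde\Lambda\to\Lambda_0$, and (17) reduces to $e^{-z^2/2}(1-\ell)^k$. The $z$ integral tends to a positive constant.

Dominated convergence now shows that the law of $(g,\Lambda_0,V)$ tends to the one proportional to
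$$\mathbf 1_{\ell g^*g-\Lambda_0>0}\;e^{-|g|^2+\operatorname{Tr}\Lambda_0}\,dg\,d\Lambda_0\,dV .$$
In the variable $\tilde\alpha=V(\ell g^*g-\Lambda_0)^{1/2}$, this is proportional to
$$e^{-(1-\ell)|g|^2-|\tilde\alpha|^2}\,dg\,d\tilde\alpha .$$
Hence $\tilde R=\tilde\alpha+\sqrt\ell\,g$ is asymptotically Gaussian, with variance $1/(1-\ell)=\lim1/a_0$. For $\Xi^2=a_0b_0h$, the corners (14) converge to those of $\mathcal B$. This limit does not depend on the subsequence, so Lemma 1 applies to the whole sequence.

To pass to correlation functions, we bound the moments of $\mathcal N=\#\{j\ge1:x_j\ge x\}$ for fixed $x>0$. Suppose $\mathcal N\ge m$, with $m$ larger than a constant depending on $k$. The law of large numbers for $\sum_{j\le m}\xi_j\xi_j^*$ shows that $\Gamma_k\ge xm/4$ with probability at least $1/2$, conditionally on $M$. By (14) this forces $\tilde R^*\tilde R\le8\Theta/(xm)$. Hence either $\|\Theta\|\ge\sqrt m$ or $\|\tilde R\|\le Cm^{-1/4}$.

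Outside the exceptional region, the first event has probability $O(m^{-r})$ for every $r$. On the second event,
$$\|\tilde\Lambda\|\le\|\tilde R\|(\|\tilde R\|+2\|\tilde\gamma\|)\le Cm^{-1/4}(1+|g|).$$
So (19) bounds its probability by $Cm^{-k^2/4}$. Altogether,
$$\mathbb P(\mathcal N\ge m)\le Cm^{-k^2/4}+Ce^{-cn}.$$
Since $\mathcal N\le n$ and $k$ is arbitrary, every moment of $\mathcal N$ is bounded. We have proved our first main result.

**Theorem 1.** *Assume (4) and $\kappa\to\infty$, and let*
$$\Xi^2=\frac{b_0(1-b_0)}n\operatorname{Tr}H^{-1}.\tag{20}$$
*Then $\omega_n(\Xi)\to\mathcal B$. For every $r$, the $r$-point correlation measure of the $u_j$ converges to that of the chGUE against continuous compactly supported functions on $[0,\infty)^r$. In particular the microscopic spectral density converges in this sense to (1).*

## 7. The remaining microscopic limits

Consider Case II. Let $\mathsf G$ be a $k\times k$ GUE matrix and let the $\xi_j$ be standard Gaussian vectors in $\mathbb C^k$, all independent. Define
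$$\Lambda_\infty=\tau+\sqrt v\,\mathsf G+\sum_j\delta_j(\xi_j\xi_j^*-1),\qquad \Upsilon(z)=v+\sum_j\frac{\delta_j^2}{1+\delta_jz}\,\xi_j\xi_j^* .$$
Let $g$ be standard Gaussian and $V$ Haar, both $k\times k$ and independent of each other and of the above. With $\beta_j=\ell(p+z_j)$, put
$$Y_\infty=\ell g^*g-\Lambda_\infty,\qquad R_\infty=VY_\infty^{1/2}+\sqrt\ell\,g,$$
$$w=\mathbf 1_{Y_\infty>0}\,e^{p\operatorname{Tr}\Lambda_\infty}\int_{I^k}\Delta(z)^2\prod_{j=1}^k\Phi(z_j)\det\Big[(1-\beta_j)\big(Y_\infty+(p+z_j)\Upsilon(z_j)\big)+\beta_j\ell g^*g\Big]dz .\tag{21}$$

Split the eigenvalues of $D/\sigma$ into two groups. The first consists of the extreme positive and negative ones, in a number growing so slowly that they converge to $(\delta_j)$ in square sum. The others are uniformly small, and their squares add up to $v+o(1)$. Apply the central limit theorem and the law of large numbers to the second group in (18). This gives
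$$(\tilde\Lambda,\Upsilon_n,\Theta)\longrightarrow(\Lambda_\infty,\Upsilon,1)$$
in law, locally uniformly for $z$ in the interior of $I$. On $\{1/2\le N\le2\}$, all moments of $\tilde\Lambda$ and $\mathsf D$ are bounded.

We need two further facts: $\det Y_\infty\ne0$ almost surely, and $\mathbb P(Y_\infty>0)>0$. Both are clear if $\ell>0$ or $v>0$. Suppose $\ell=v=0$. Then all $\delta_j$ are positive by (5), and $\max(|\tau|,\sum\delta_j^2)=1$.

If there are infinitely many $\delta_j$, then $Y_\infty$ has a density. Otherwise $\det Y_\infty$ is a polynomial in the $\xi_j$ whose value at zero is $(\sum\delta_j-\tau)^k>0$. This proves the first fact. For the second, take $m$ large. The terms with $j>m$ are then small with high probability, and $Y_\infty>0$ if $\xi_1,\dots,\xi_m$ are small as well.

The weight $w$ is positive on $\{Y_\infty>0\}$, so $\mathbb Ew>0$. The matrix $R_\infty$ is almost surely invertible there, since replacing $V$ by $e^{i\theta}V$ makes its determinant a non-zero polynomial in $e^{i\theta}$.

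Lemma 4 now identifies the limit of $\mathcal W_n$ as $e^{-|g|^2}w$, and Lemma 3 gives uniform integrability. With (14) and Lemma 1 we obtain the following.

**Theorem 2.** *Assume (4), that $\kappa$ is bounded, and that $b_0\le1/2$. Every subsequence has a further subsequence on which $1/\sigma\to\ell$, $b_0\sigma\to p$ and (13) hold. Along any such subsequence,*
$$\omega_n\big(\sqrt{h/\sigma}\,\big)\longrightarrow\mathcal L(\ell,p,\Phi).$$
*The limit depends only on $(\ell,p,\Phi)$. It is characterized by (6), with $\Gamma_k^\infty=(R_\infty R_\infty^*)^{-1}$ under the probability weight $w/\mathbb Ew$.*

These laws can be told apart by the tail of $|R_\infty|$ for $k=1$. Write $\mathbb P_w$ for the weighted probability. For a dilation of $\mathcal B$, the corresponding tail is exactly $e^{-c\rho^2}$ for some $c>0$. We shall use the identity $\mathbb Ee^{-z\Lambda_\infty}=1/\Phi(z)$, valid in the interior of $I$.

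*The case $\ell=0$.* Here $|R_\infty|^2=-\Lambda_\infty$. Since all $\delta_j>0$, we have $1/\Phi(z)\le e^{z+z^2/2}$ for $z>0$. The weight does not depend on $g$, and it is square integrable by (15) with $g=0$. The Chernoff and Cauchy–Schwarz inequalities give
$$\mathbb P_w(|R_\infty|>\rho)\le Ce^{-c\rho^4}.\tag{22}$$

*The case $\ell>0$.* Put $y=\ell|g|^2-\Lambda_\infty/2$. Then
$$|R_\infty|^2=2y+(4y^2-\Lambda_\infty^2)^{1/2}\cos\theta\le4y,$$
with $\theta$ uniform. Let $z_*=1/(2\ell)-p$ be the midpoint of $I$. Relative to $dy\,d\theta$ and the law of $(\Lambda_\infty,\Upsilon)$, the weighted density is proportional to
$$\mathbf 1_{|\Lambda_\infty|<2y}\;e^{-y/\ell}\,e^{-z_*\Lambda_\infty}\,\mathcal I,$$
where $\mathcal I$ is the integral in (21).

The functions $\Phi(z)/(1+\delta_jz)$ are uniformly bounded on $I$, so $cy\le\mathcal I\le C(y+\Upsilon(0))$. By Hölder's inequality, $e^{-z_*\Lambda_\infty}(1+\Upsilon(0))$ is integrable. This gives the upper bound in
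$$c\rho\,e^{-\rho^2/(4\ell)}\le\mathbb P_w(|R_\infty|>\rho)\le C\rho^2e^{-\rho^2/(4\ell)}\qquad(\rho\text{ large}).\tag{23}$$
For the lower bound, restrict to bounded $\Lambda_\infty$, $|\theta|\le1/\rho$ and $1\le y-\rho^2/4\le2$.

The three tails are incompatible with one another, even after dilation.

Finally, suppose that $\omega_n(\Xi_n)$ converges along a subsequence for some choice of scales. Pass to a further subsequence covered by Theorem 1 or Theorem 2, on which the ratio of $\Xi_n$ to the scale of that theorem converges in $[0,\infty]$. Under both theorems $0<x_0<\infty$ almost surely, by (6). So the ratio cannot tend to zero. If it tends to infinity, the limit is the zero point of $\Omega$. This completes the proof of the classification.

**Theorem 3.** *Assume (4). For any scales $\Xi_n>0$, every subsequential limit of $\omega_n(\Xi_n)$ other than zero is a dilation of a law of exactly one of the following types:*

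1. *the chGUE limit $\mathcal B$;*
2. *a law $\mathcal L(0,p,\Phi)$;*
3. *a law $\mathcal L(\ell,p,\Phi)$ with $\ell>0$.*

*There exist scales with $\omega_n(\Xi_n)\to\mathcal B$ if and only if $\kappa\to\infty$.*

If $\ell=0$ and $\Phi(z)=e^{-z}$, then $\Gamma_k^\infty=1$ and no eigenvalue lies on the microscopic scale. This describes the gapped phase. If $\ell=0$ and either $v>0$ or there are infinitely many $\delta_j$, then $\Gamma_k^\infty$ has distinct eigenvalues for every $k$. By (6), all $x_j$ are then positive.

## 8. The temperature dependence

We return to the original matrices $A,B$. If they are random and the hypotheses hold in probability, with deterministic limiting parameters, then convergence in law follows by conditioning along almost surely convergent subsequences.

**Corollary 1.** *Let $A$ be invertible, with $\|A^{-1}\|^2/\operatorname{Tr}(A^*A)^{-1}\to0$. Put $D_0=A^{-*}B^*BA^{-1}-1$ and $\sigma_0^2=\operatorname{Tr}D_0^2$. Suppose that*
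$$\sigma_0\to\infty,\qquad \|D_0\|/\sigma_0\to0,\qquad \operatorname{Tr}D_0/\sigma_0\to\vartheta\in\mathbb R .$$
*Then the points $n\sigma_0^{-1}\operatorname{Tr}(A^*A)^{-1}\,s_j^2$ converge in law to the determinantal process with the hard edge Pearcey kernel*
$$\frac1{2\pi i}\int_0^\infty dz\int_{i\mathbb R}d\zeta\ \frac{e^{\vartheta z-z^2/2}}{e^{\vartheta\zeta-\zeta^2/2}}\,\frac{J_0(2\sqrt{xz})\,J_0(2\sqrt{y\zeta})}{z-\zeta}.\tag{24}$$
*The same holds with $A$ and $B$ exchanged.*

*Proof.* We have $\phi(z/\sigma_0)/\phi(0)\to e^{\vartheta z-z^2/2}$ locally uniformly. By log-concavity, $b_0\sigma_0\to\max(\vartheta,0)$, and hence $\sigma/\sigma_0\to\max(1,-\vartheta)$. Also $H=A^*(1+b_0D_0)A$ with $b_0\|D_0\|\to0$. So Theorem 2 applies, and the limit depends only on $\vartheta$.

To identify it, take $W+t$ with $W$ Gaussian of variance $1/n$ and $t^{-2}=1+\vartheta/\sqrt n$. The pair $(t,W)$ satisfies the hypotheses in probability, with $\sigma_0^2/n\to1$. For this model the points $n^{3/2}s_j^2$ are determinantal, and their kernel converges locally uniformly on $(0,\infty)^2$ to (24) by [9, Theorem 1.2 and (1.25)]. ∎

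For a probability measure $\mu$ on $[0,\infty)$, define
$$t_\pm(\mu)=\Big(\int s^{\pm2}d\mu\Big)^{\pm1/2}\in[0,\infty].$$
These are the radii of the single ring of [18].

**Corollary 2.** *Let $M=W+t$, where the law of $W$ is invariant under left multiplication by unitaries. Suppose that the singular value distribution of $W$ converges weakly in probability to a fixed probability measure $\mu$.*

*(a) Let $t_-<t<t_+$. Then $\omega_n(\Xi)\to\mathcal B$ with $\Xi=\sqrt{b(1-b)}/t$, where $b\in(0,1)$ is the unique solution of*
$$\int\frac{t^2-s^2}{(1-b)s^2+bt^2}\,d\mu(s)=0.\tag{25}$$
*The correlation measures also converge if, for each neighborhood of $\mu$, the probability that the distribution lies outside it decays faster than every power of $n$.*

*(b) Fix a sign. Suppose that $\mu$ is not a point mass, and that $\frac1n\operatorname{Tr}(W^*W)^{\pm2}\to\int s^{\pm4}d\mu<\infty$ in probability. Put $v_\pm=\int(s/t_\pm)^{\pm4}d\mu-1$. Let $t=t_n>0$ satisfy*
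$$n^{-1/2}\operatorname{Tr}\big[(W^*W/t^2)^{\pm1}-1\big]\to\vartheta\sqrt{v_\pm}$$
*in probability. Then the points $n^{3/2}s_j^2/(t_\pm^2\sqrt{v_\pm})$ converge in law to the process (24).*

*Proof.* (a) For $0<b<1$, the integrand in (25) is bounded and continuous in $s$. The integral decreases strictly in $b$, from $t^2/t_-^2-1>0$ to $1-t_+^2/t^2<0$. Hence $b_0\to b$, and $\sigma^2/n$ has a positive limit. The gap equation gives $h=t^{-2}$, while $H\ge b_0t^2$. Thus (4) holds and Theorem 1 applies.

The moment bounds of section 6 hold along every sequence satisfying the hypotheses of that theorem. They are therefore uniform on a small neighborhood of $\mu$. Outside this neighborhood we use $\mathcal N\le n$.

(b) Convergence of the fourth moment gives uniform integrability. Hence $t\to t_\pm$, $\sigma_0^2/n\to v_\pm$ and $\|D_0\|=o(\sqrt n)$. Apply Corollary 1 to the pair $(t,W)$ for the upper sign and to $(W,t)$ for the lower sign. ∎

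For Gaussian $W$ we have $t_-=0$ and $t_+=1$, and (25) gives $b=t^2$. Thus $\Xi=\sqrt{1-t^2}$, in agreement with [5].

**Corollary 3.** *Let $M=U_1AU_2+B$ with independent Haar unitaries $U_1,U_2$. Suppose that $\|A\|,\|B\|$ are bounded and that their singular value distributions converge to $\mu_A,\mu_B$, with*
$$\mu_A(\{0\})+\mu_B(\{0\})<1,\qquad t_-(\mu_A)<t_+(\mu_B),\qquad t_-(\mu_B)<t_+(\mu_A).$$
*Then $\omega_n(\Xi)\to\mathcal B$ for a constant $\Xi>0$.*

*Proof.* Put $\mathsf x=U_2^*A^*AU_2$ and $\mathsf y=B^*B$. For small $\eta>0$, their spectral subspaces below $\eta$ have total dimension at most $(1-\eta)n$. Represent the first as the range of a Gaussian matrix. The standard bounds on extreme singular values of rectangular Gaussian matrices show that the angle between the two subspaces stays bounded below. Hence $\mathsf x+\mathsf y\ge c$ with probability tending to one.

By asymptotic freeness [19], $\frac1n\log\phi(b)$, its derivatives and $\frac1n\operatorname{Tr}H(b)^{-1}$ converge in probability, locally uniformly on $(0,1)$. Let $f$ be the limit of $\frac1n\log\phi$ and let $\operatorname{tr}$ be the limiting trace. Then
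$$(1-b)f'(b)=\operatorname{tr}(\mathsf yH(b)^{-1})-1\ge\operatorname{tr}(\mathsf y)\operatorname{tr}\big((\mathsf x+b\|\mathsf y\|)^{-1}\big)-1 .$$
The right side is positive for small $b$. By symmetry, $f'<0$ near $b=1$. Thus $\mathsf x\ne\mathsf y$ in the limit, and $f$ has an interior maximum with $f''<0$. Therefore $\kappa$ is of order $\sqrt n$, condition (4) holds, and (20) has a positive limit. ∎

Two examples show what else Theorem 2 contains.

First take $A=\operatorname{diag}((n/j)^{1/r})$ with $2<r<4$, and $B=t$ at the critical value $t^2=\frac1n\operatorname{Tr}A^2$. After exchanging $A$ and $B$, we find $\sigma\asymp n^{2/r}$, $\ell=p=\tau=v=0$ and $\delta_j\propto j^{-2/r}$. The lowest eigenvalues are then of order $n^{-1+1/r}$, in place of the mean field order $n^{-3/4}$.

Next take $B=1$, and let $A^*A$ have the eigenvalues $1\pm n^{-1/2}$ in equal numbers. Both critical temperatures are within $O(1/n)$ of $t=1$. Here $\sigma$ stays bounded, so the limit is of the third type.

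## 9. Conclusions

Under condition (4), the microscopic spectrum of $UA+B$ is decided by the behavior of one polynomial near its maximum. When $\kappa\to\infty$, the weight samples the density of $X^*DX$ only on a scale where that density is constant. The matrices $A$ and $B$ then survive only in the condensate (20). This accounts for the cancellation of the temperature found in [5], without a Gaussian weight. When $\kappa$ is bounded, the whole distribution is sampled, and the laws $\mathcal L(\ell,p,\Phi)$ appear.

We have treated only complex square matrices without dynamical quarks. We obtain no rate of convergence, and the spectral density converges weakly rather than pointwise. The necessity of $\kappa\to\infty$ is proved for convergence in $\Omega$, which includes the sum $x_0$. The statistics at the edge of a spectral gap are not described by these results.

## Appendix A: Notation and standard facts

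We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Hilbert–Schmidt norm, $R^{-*}$ for $(R^{-1})^*$, and $\Delta$ for the Vandermonde determinant. Scalars stand for multiples of the identity. A frame is a matrix with orthonormal columns. A standard Gaussian matrix has density proportional to $e^{-|\xi|^2}$, and a GUE matrix has density proportional to $e^{-\operatorname{Tr}\mathsf G^2/2}$. In estimates, $c$ and $C$ may depend on $k$ and on the sequence of models, but not on $n$. The matrix Jacobians below can be found in [20].

**(A1)** For $m\ge k$, the polar decomposition $Z=EP^{1/2}$ of an $m\times k$ matrix gives $dZ=c(\det P)^{m-k}dP\,dE$. Consequently $(E,R)\mapsto ER$ carries $c|\det R|^{2(m-k)}dE\,dR$ to Lebesgue measure. Given $ER$, the frame $E$ is a uniform basis of its range.

**(A2)** If $M$ is invertible and the frame $X$ has density $|\det M|^{2k}\det(X^*M^*MX)^{-n}$ relative to Haar measure, then the range of $MX$ is uniform. To see this, apply (A1) to $M^{-1}\xi$ and integrate over $P$.

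**(A3)** For $n\ge2k$, a $k\times k$ corner $\hat g$ of a Haar unitary has density proportional to $\det(1-\hat g^*\hat g)^{n-2k}$ on the contractions. For a projection $\Pi$ of rank $m$, with $k\le m<n$, and a Haar frame $X$, the determinant $\det X^*\Pi X$ is distributed as a product of independent $\mathrm{Beta}(m-i+1,n-m)$ variables, $1\le i\le k$.

**(A4)** Let $E'$ be a Haar $n\times k$ frame in a subspace of codimension $k$. For fixed matrices $\mathsf K,\mathsf K'$,
$$\mathbb E\big|E'^*\mathsf KE'-\tfrac1n\operatorname{Tr}\mathsf K\big|^2\le C\|\mathsf K\|^2/n,\qquad \mathbb E|\mathsf K'E'|^2\le C|\mathsf K'|^2/n .$$

## Appendix B: A local limit theorem

**Lemma 5.** *Suppose that $\operatorname{Tr}D=0$, $\operatorname{Tr}D^2=\sigma^2$ and $\|D\|/\sigma\to0$. For large $n$, the matrix $\Lambda_\xi=\xi^*D\xi/\sigma$ has a density $f_n$, which converges uniformly to the GUE density. For each $d$, all sufficiently large $n$, and every polynomial $\Psi$ of degree at most $d$ in the real and imaginary parts of $\xi$,*
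$$f_n(\Lambda)\,\big|\mathbb E[\Psi\mid\Lambda_\xi=\Lambda]\big|\le C_d\,(\mathbb E|\Psi|^2)^{1/2}\qquad\text{for almost every }\Lambda .$$

*Proof.* Let $d_j$ be the eigenvalues of $D/\sigma$, and let $\Sigma$ be Hermitian with eigenvalues $\theta_1,\dots,\theta_k$. Then
$$\chi(\Sigma):=\mathbb Ee^{i\operatorname{Tr}\Sigma\Lambda_\xi}=\prod_{j,a}(1-id_j\theta_a)^{-1}\longrightarrow e^{-\operatorname{Tr}\Sigma^2/2}.$$
Fix $\eta>0$. Once all $|d_j|\le\eta$, concavity of the logarithm and $\sum d_j^2=1$ give
$$|\chi(\Sigma)|\le(1+\eta^2\|\Sigma\|^2)^{-1/(2\eta^2)}.\tag{26}$$
For small $\eta$, this is integrable against any prescribed power of $|\Sigma|$. Fourier inversion proves the first claim.

Write $\operatorname{Tr}\Sigma\Lambda_\xi=\frac12\zeta^{\mathsf T}\mathsf S\zeta$, where $\zeta$ is a standard real Gaussian vector and $|\mathsf S|^2=2|\Sigma|^2$. For real $y$,
$$\mathbb E\,e^{y\cdot\zeta-|y|^2/2}e^{i\zeta^{\mathsf T}\mathsf S\zeta/2}=\chi(\Sigma)\,e^{y^{\mathsf T}\mathsf Ky/2},\qquad \mathsf K=(1-i\mathsf S)^{-1}-1,$$
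and $|\mathsf K|\le|\mathsf S|$. The first exponential generates the Hermite polynomials. Hence the Hermite components of $e^{i\zeta^{\mathsf T}\mathsf S\zeta/2}$ of odd degree vanish, and the component of degree $2j$ has $L^2$ norm at most
$$|\chi|\,\frac{\sqrt{(2j)!}}{2^jj!}\,|\mathsf K|^j\le|\chi|\,|\mathsf S|^j .$$
Only degrees up to $d$ pair with $\Psi$. Therefore
$$\big|\mathbb E\,\Psi e^{i\operatorname{Tr}\Sigma\Lambda_\xi}\big|\le C_d\,(\mathbb E|\Psi|^2)^{1/2}(1+|\Sigma|)^d\,|\chi(\Sigma)| .$$
Fourier inversion and (26) complete the proof. ∎
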